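# A Short Proof of Fisher Information Guarantees for Robust Adaptive Langevin Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Sahin et al. (2026) proved that robust adaptive Langevin Monte Carlo (RA-LMC) converges in Fisher information (FI) under generalized smoothness and state-dependent heavy-tailed noise. Their proof uses a non-explosion theorem for the Langevin diffusion, entropy minimization on path space, time reversal, and three separate discretization estimates. We prove their theorem without these tools. We kill the sampler at a stopping time and derive an entropy inequality for the surviving mass from Itô's formula. One Grönwall estimate covers every smoothness exponent, and one linear inequality closes the argument. The result holds under the original assumptions and for the original parameter schedule. It also permits larger steps, which reduce the iteration and oracle bounds by a factor of at least the dimension.

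## 1 Introduction

We study Langevin Monte Carlo (LMC) for a target $\pi\propto e^{-V}$ on $\mathbb R^d$ whose potential need not be convex. Mixing can be arbitrarily slow for such targets. Balasubramanian et al. (2022) therefore measured progress by the relative FI of a time-averaged law, and later work obtained lower bounds and other algorithms for this criterion (Chewi et al., 2023; Chewi and Wibisono, 2026).

Sahin et al. (2026) extended the theory to curvature that grows with the gradient and to noise that grows with the state and may have infinite variance. Their main result is the guarantee for RA-LMC, which treats both features together (their Theorem 3.4, stated in full as Theorem A.6).

The main obstacle is a circular dependence. Entropy dissipation bounds FI by the drift error, while the drift error depends on gradient moments that are known only through FI. At the outset, these quantities could be infinite and the adaptive steps could accumulate in finite time. Sahin et al. resolve this by stopping the algorithm and continuing it with the exact diffusion. They then obtain an entropy inequality from four external results on diffusions and path measures (Appendix B). We show that the process does not need to be continued.

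### 1.1 Contributions

Our proof consists of four lemmas and one closing estimate. It uses only textbook facts, and no lemma of Sahin et al. is assumed.

- **Entropy inequality with killing.** We bound the integrated FI of a killed process by the usual terms plus a multiple of the killing probability. This replaces the exact continuation, the path-space arguments, and the propagation of moments through the iterates.
- **One discretization estimate.** We compare the gradient directly with the applied force. The cases $L_1=0$, $\gamma<1$, and $\gamma=1$ follow from the same calculation, with numerical constants.
- **The full theorem with better rates.** We recover the original non-asymptotic statement. With larger steps, RA-LMC attains the iteration bound that Sahin et al. proved for exact gradients.

## 2 Preliminaries

**Notation:** Throughout, $V\in C^1(\mathbb R^d)$ and $e^{-V}$ is integrable. The symbol $\pi$ denotes both the target and its density. The initial state $X_0$ has law $\mu_0$, and $K_0:=\mathrm{KL}(\mu_0\|\pi)$.

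**Definition 2.1.** For a finite measure $\nu=f\pi$ with $\sqrt f\in W^{1,2}_{\rm loc}$, set
$$\mathrm{FI}(\nu\|\pi):=4\int\|\nabla\sqrt f\|^2\,\mathrm d\pi .$$
For all other finite measures, set $\mathrm{FI}(\nu\|\pi):=\infty$.

**Smoothness and Oracle Models:** The following three assumptions are those of Sahin et al. (2026). The first was introduced by Chen et al. (2023).

**Assumption 2.2.** There are $L_0,L_1\ge0$ and $\gamma\in(0,1]$ such that, for all $x,y$,
$$\|\nabla V(y)-\nabla V(x)\|\le\|y-x\|\Big(L_0+L_1\sup_{z\in[x,y]}\|\nabla V(z)\|^\gamma\Big).$$

**Assumption 2.3 (BG-$p$ oracle).** There are $p\in(1,2]$, $B,G\ge0$, and $x_{\rm ref}\in\mathbb R^d$ such that $\mathbb E_\xi\mathcal G(x,\xi)=\nabla V(x)$ and
$$\mathbb E_\xi\|\mathcal G(x,\xi)-\nabla V(x)\|^p\le s_p(x)^p:=B\|x-x_{\rm ref}\|^p+G .$$

**Assumption 2.4.** We have $K_0<\infty$. If $B>0$, then also $\mathbb E\|X_0-x_{\rm ref}\|^2\le M_{2,0}<\infty$. If $B=0$, no moment is assumed and $M_{2,0}:=0$.

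## 3 Methods

We first recall the algorithm, and then describe the argument and its complexity guarantee.

### 3.1 Robust Adaptive LMC

At iteration $k$, RA-LMC draws independent evaluations $\mathcal G_{k,i,j}=\mathcal G(X_{\tau_k},\xi_{k,i,j})$ for $1\le i\le b$ and $1\le j\le4$. Let $C_{k,i}$ be a measurably chosen geometric median of $\mathcal G_{k,i,1},\mathcal G_{k,i,2},\mathcal G_{k,i,3}$, that is, a minimizer of the sum of distances to them. Let $\mathrm{clip}_\lambda$ be the projection onto the centered ball of radius $\lambda$. With $\omega:=L_1/(1+L_0)$ and $\lambda_k:=s_p(X_{\tau_k})b^{1/p}$, the force and step size are
$$F_k=-\frac1b\sum_{i=1}^b\big[C_{k,i}+\mathrm{clip}_{\lambda_k}(\mathcal G_{k,i,4}-C_{k,i})\big],\qquad H_k=\frac h{1+\omega\|F_k\|^\gamma+\kappa s_p(X_{\tau_k})^2}.\tag{1}$$
Starting from $\tau_0=0$, put $\tau_{k+1}=\tau_k+H_k$ and
$$X_t=X_{\tau_k}+(t-\tau_k)F_k+\sqrt2\,(W_t-W_{\tau_k}),\qquad \tau_k\le t\le\tau_{k+1},$$
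where $W$ is a standard Brownian motion. Reaching time $T$ takes $N_T:=\inf\{n:\tau_n\ge T\}$ updates and $Q_T=4bN_T$ oracle calls. When $N_T<\infty$ almost surely, write $\mu_t:=\operatorname{Law}(X_t)$ and $\bar\mu_T:=T^{-1}\int_0^T\mu_t\,\mathrm dt$.

### 3.2 Analysis of the Killed Sampler

Let $\nu_t$ be the law of $X_t$ restricted to the event that a stopping time has not yet occurred. Since mass is only removed, $\nu_t$ is a subsolution of the Fokker–Planck equation. The usual entropy calculation remains valid for subsolutions if the entropy function is increasing. We therefore replace $u\log u$ by the primitive of $\log(1+u/\eta)$, whose dissipation is $\mathrm{FI}(\nu_t+\eta\pi\|\pi)$.

We use the resulting inequality twice. With $\eta=1$, killing costs at most a numerical constant, and we obtain bounds on the drift error and the number of steps that do not depend on the stopping time. We then remove the killing and let $\eta\downarrow0$ to bound FI itself.

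**Theorem 3.1.** *Suppose Assumptions 2.2–2.4 hold. For sufficiently small $\varepsilon>0$, there are $T,h,b,\kappa$ such that $N_T<\infty$ almost surely and $\mathrm{FI}(\bar\mu_T\|\pi)\le\varepsilon$. Let $\Lambda:=\max\{1,L_0,L_1\}$ and $r:=p/[2(p-1)]$. If $K_0=\mathcal O(d)$, then*
$$\mathbb EN_T=\mathcal O\bigg(\frac{(\Lambda d)^{4/(2-\gamma)}}{\varepsilon^2}\bigg).$$
*When $B>0$,*
$$\mathbb EQ_T=\mathcal O\bigg(\frac{B^{1/(p-1)}\,\Lambda^{\frac{4+4r}{2-\gamma}}\,d^{\frac{4+(6-\gamma)r}{2-\gamma}}}{\varepsilon^{2+3r}}\bigg).$$
*When $B=0$,*
$$\mathbb EQ_T=\mathcal O\bigg(\frac{(1+G)^{1/(p-1)}\,\Lambda^{\frac{4+2r}{2-\gamma}}\,d^{\frac{4+\gamma r}{2-\gamma}}}{\varepsilon^{2+r}}\bigg).$$
*If $L_1=0$, the iteration bound improves to $\mathcal O(L_0^2d^2/\varepsilon^2)$. The hidden constants depend only on $p$ and the constant in $K_0=\mathcal O(d)$.*

Theorem A.1 gives the non-asymptotic statement. The proofs are in Appendices A.4 and A.5.

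**Remark 1.** Multiplying each of the three displayed bounds by $\Lambda^2d\ge1$ gives exactly the corresponding bound in Theorem 3.4 of Sahin et al. (2026). As in that theorem, the threshold on $\varepsilon$ may depend on all problem parameters. Appendix A.6 shows that Theorem A.1 also contains their Theorem A.6, with its schedule and constants, for every $\varepsilon\in(0,1]$.

## 4 Conclusion

The guarantee for RA-LMC follows from an entropy inequality for killed processes and three elementary estimates. The proof never constructs the Langevin diffusion, and its constants are uniform in $\gamma$. It also shows that BG-$p$ noise can be handled by the batch size, with no loss in the iteration bound relative to the known bound for exact gradients.

## A Full Theorem Statements and Proofs

### A.1 Information and sampling conventions

**Information functional.** On finite measures, FI is convex and lower semicontinuous under weak convergence. Both facts follow from the standard dual formula
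$$\mathrm{FI}(\nu\|\pi)=\sup_{v\in C_c^\infty(\mathbb R^d;\mathbb R^d)}\int\big(2\nabla V\cdot v-2\operatorname{div}v-\|v\|^2\big)\,\mathrm d\nu .$$

**Sampling convention.** The state $X_0$, the oracle seeds $\xi_{k,i,j}$, and $W$ are mutually independent. Hence the $k$th batch of seeds is independent of $(\tau_j,X_{\tau_j})_{j\le k}$. Let $(\mathcal F_t)$ be the augmented filtration generated by $X_0$, all seeds, and $W$ up to time $t$. By induction, each $\tau_k$ is a bounded stopping time, and $X_{\tau_k},F_k,H_k$ are $\mathcal F_{\tau_k}$-measurable.

**Local regularity.** Since $\nabla V$ is continuous, Assumption 2.2 makes it locally Lipschitz, with
$$\limsup_{y\to x}\frac{\|\nabla V(y)-\nabla V(x)\|}{\|y-x\|}\le L_0+L_1\|\nabla V(x)\|^\gamma .\tag{2}$$

### A.2 Notation and constants

Let $L:=1+L_0$ if $L_1>0$, and $L:=L_0$ otherwise. Then $L_0\le L$ and $L_1=L\omega$. Also $L>0$, because an affine potential cannot be normalized. Set
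$$C_\gamma:=\sup_{u\ge0}\{4d(L_0+L_1u^\gamma)-u^2\}=4dL_0+(2-\gamma)\gamma^{\frac\gamma{2-\gamma}}(2dL_1)^{\frac2{2-\gamma}},$$
$$M:=1+C_\gamma,\qquad J:=1+\omega M^{\gamma/2},\qquad\rho_b:=3\cdot49^p\,b^{-2(p-1)/p},$$
$$S:=2M_{2,0}+8dT+8MT^2,\qquad\bar s^2:=(BS^{p/2}+G)^{2/p}.$$
We measure the size of a force $F$ by $\beta(F):=1+\|F\|^2/(4M)$. Since $M\ge1$ and $\beta\ge1$,
$$\max\{1,\|F\|^2\}\le4M\beta(F),\qquad\|F\|^\gamma\le2M^{\gamma/2}\beta(F).\tag{3}$$

### A.3 Complete convergence guarantee

**Theorem A.1 (Robust adaptive LMC).** *Suppose Assumptions 2.2–2.4 hold. Let $\varepsilon,h\in(0,1]$, $\kappa>0$, and*
$$T\ge\frac{8(K_0+1)}\varepsilon,\qquad\kappa\bar s^2\le1,\qquad\rho_b\le\frac{\kappa\varepsilon}{240J}.\tag{4}$$
*Suppose also that*
$$\Gamma dh+\tfrac12L^2Mh^2\le\frac\varepsilon{64},\qquad L_1^2\theta^{2\gamma-2}dh\le\frac1{192}\tag{5}$$
*for one of the pairs*
$$\text{(a)}\ \ (\theta,\Gamma)=(1,\;L_0^2+3L_1^2M),\qquad\text{(b)}\ \ (\theta,\Gamma)=(\Lambda^{-1/\gamma},\;L^2J).$$
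*Then $\mathbb EN_T\le6JT/h$. In particular, $N_T<\infty$ almost surely. Moreover,*
$$\mathrm{FI}(\bar\mu_T\|\pi)\le\frac1T\int_0^T\mathrm{FI}(\mu_t\|\pi)\,\mathrm dt\le\frac{2K_0}T+\frac\varepsilon2\le\varepsilon .$$

Pair (a) covers the original schedule, and pair (b) gives the rates in Theorem 3.1.

### A.4 Proof of Theorem A.1

Subsections A.4.1–A.4.4 prove four independent lemmas, and Subsection A.4.5 combines them.

#### A.4.1 Entropy dissipation with killing

The first lemma needs no smoothness beyond $V\in C^1$.

**Lemma A.2 (Entropy inequality with killing).** *Let $K_0<\infty$, let $\sigma\in[0,\infty]$ be a stopping time, and let $D$ be a progressive process that is almost surely integrable on $[0,\sigma\wedge T]$. Suppose $\mathrm dX_t=D_t\,\mathrm dt+\sqrt2\,\mathrm dW_t$ on that interval, with $X_0\sim\mu_0$. Define*
$$\nu_t:=\mathbb P(X_t\in\cdot\,,\ t<\sigma),\qquad\mathcal A:=\mathbb E\int_0^{\sigma\wedge T}\|D_t+\nabla V(X_t)\|^2\,\mathrm dt .$$
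*Then, for every $\eta>0$,*
$$\int_0^T\mathrm{FI}(\nu_t+\eta\pi\|\pi)\,\mathrm dt\le2K_0+\mathcal A+2\log(1+1/\eta)\,\mathbb P(\sigma\le T).$$

*Proof.* We may assume $\mathcal A<\infty$. Write $g:=\mathrm d\mu_0/\mathrm d\pi$.

**Reduction to a bounded process.** Let $\zeta_R:=0$ if $g(X_0)>R$. Otherwise let $\zeta_R:=\inf\{t\le\sigma\wedge T:\|X_t\|\ge R\}$, with $\inf\emptyset=\infty$. Almost surely, $\zeta_R=\infty$ for all large $R$. Replacing $\sigma$ by $\sigma\wedge\zeta_R$ does not increase $\mathcal A$, and the corresponding $\nu_t$ and $\mathbb P(\sigma\le T)$ converge to the original ones as $R\to\infty$.

By lower semicontinuity and Fatou's lemma, we may therefore assume that $X$ is bounded before $\sigma$ and that $\mathrm d\nu_0/\mathrm d\pi$ is bounded. Then $\mathbb E\int_0^{\sigma\wedge T}\|D_t\|^2\,\mathrm dt<\infty$.

**The subsolution property.** Let $U$ be independent of the process, with a smooth density $\varphi$ supported in the ball of radius $\delta\le1$. Put
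$$q_t(y):=\mathbb E[\varphi(y-X_t);\,t<\sigma],\qquad j_t(y):=\mathbb E[D_t\varphi(y-X_t);\,t<\sigma],\qquad f_t:=q_t/\pi .$$
These functions vanish outside a fixed ball. The function $f_t(y)$ is bounded, $C^1$ in $y$, and right-continuous in $t$. The quantity $\sup_y|\Delta q_t-\operatorname{div}j_t|$ is integrable in $t$. For $t'<t''$, Itô's formula for $\varphi(y-X_{t\wedge\sigma})$ gives
$$q_{t''}-q_{t'}+\mathbb E[\varphi(\cdot-X_\sigma);\,t'<\sigma\le t'']=\int_{t'}^{t''}(\Delta q_t-\operatorname{div}j_t)\,\mathrm dt .$$
The expectation on the left is nonnegative. The function $\Phi(u):=\int_0^u\log(1+v/\eta)\,\mathrm dv$ is convex and increasing, so
$$\pi\,[\Phi(f_{t''})-\Phi(f_{t'})]\le\Phi'(f_{t''})(q_{t''}-q_{t'})\le\Phi'(f_{t''})\int_{t'}^{t''}(\Delta q_t-\operatorname{div}j_t)\,\mathrm dt .$$
Sum over a partition of $[0,T]$ and let its mesh tend to zero, using right-continuity and dominated convergence. Then integrate by parts in $y$. With $\psi_t:=\Phi'(f_t)\in C^1_c$, we obtain
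$$\int[\Phi(f_T)-\Phi(f_0)]\,\mathrm d\pi\le\int_0^T\!\!\int\nabla\psi_t\cdot(j_t-\nabla q_t)\,\mathrm dy\,\mathrm dt .\tag{6}$$

**Dissipation.** We have $\nabla q_t=\pi\nabla f_t-q_t\nabla V$ and $\nabla\psi_t=\nabla f_t/(f_t+\eta)$. Set
$$I_t:=\int\frac{\|\nabla f_t\|^2}{f_t+\eta}\,\mathrm d\pi=\mathrm{FI}(q_t+\eta\pi\|\pi),$$
and note that $\int\|\nabla\psi_t\|^2q_t\,\mathrm dy\le I_t$. The inner integral in (6) equals
$$-I_t+\mathbb E\big[\nabla\psi_t(X_t+U)\cdot\big(D_t+\nabla V(X_t+U)\big);\,t<\sigma\big].$$
Applying $u\cdot v\le\frac12\|u\|^2+\frac12\|v\|^2$ gives
$$\int_0^TI_t\,\mathrm dt\le2\int[\Phi(f_0)-\Phi(f_T)]\,\mathrm d\pi+\mathbb E\int_0^{\sigma\wedge T}\|D_t+\nabla V(X_t+U)\|^2\,\mathrm dt .\tag{7}$$

**Endpoint terms.** Since $\int f_T\,\mathrm d\pi=1-\mathbb P(\sigma\le T)$, the tangent to $\Phi$ at $1$ gives
$$\int\Phi(f_T)\,\mathrm d\pi\ge\Phi(1)-\log(1+1/\eta)\,\mathbb P(\sigma\le T).$$
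As $\delta\downarrow0$, the functions $f_0$ stay uniformly bounded and converge in $L^1(\pi)$ to $\mathrm d\nu_0/\mathrm d\pi\le g$. Hence
$$\limsup_{\delta\downarrow0}\int\Phi(f_0)\,\mathrm d\pi\le\int\Phi(g)\,\mathrm d\pi\le\Phi(1)+K_0 .$$
The second step is Jensen's inequality for the concave function $\Phi(u)-u\log u$. The last term of (7) tends to $\mathcal A$, because $\nabla V$ is uniformly continuous on balls. Lower semicontinuity and Fatou's lemma on the left of (7) finish the proof. ∎

#### A.4.2 Gradient second moment

The next bound is Lemma A.16 of Sahin et al. (2026), written for finite measures. We include its proof.

**Lemma A.3.** *Every finite measure $\nu$ satisfies*
$$\int\|\nabla V\|^2\,\mathrm d\nu\le2\,\mathrm{FI}(\nu\|\pi)+C_\gamma\,\nu(\mathbb R^d).$$

*Proof.* By (2) and the definition of $C_\gamma$, we have $\Delta V\le\frac14(\|\nabla V\|^2+C_\gamma)$ almost everywhere. For compactly supported $u\in W^{1,2}$, integration by parts gives
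$$\int u^2\|\nabla V\|^2\,\mathrm d\pi=\int(2u\nabla u\cdot\nabla V+u^2\Delta V)\,\mathrm d\pi\le\int\Big(2\|\nabla u\|^2+\tfrac34u^2\|\nabla V\|^2+\tfrac14C_\gamma u^2\Big)\mathrm d\pi .$$
Thus the left side is at most $\int(8\|\nabla u\|^2+C_\gamma u^2)\,\mathrm d\pi$. If $\nu=f\pi$ has finite FI, take $u=\chi(\cdot/R)\sqrt f$, where $0\le\chi\le1$ is a smooth cutoff equal to one near the origin. Then $\|\nabla u\|_{L^2(\pi)}\le\|\nabla\sqrt f\|_{L^2(\pi)}+\mathcal O(1/R)$. Let $R\to\infty$ and apply Fatou's lemma. ∎

#### A.4.3 Mean-squared error of the force

The square of a three-point median is dominated by products of independent errors, so its second moment is controlled by their first moments.

**Lemma A.4.** *The force $F$ computed by (1) at a fixed state $x$ satisfies $\mathbb E\|F+\nabla V(x)\|^2\le\rho_b\,s_p(x)^2$.*

*Proof.* Let $s:=s_p(x)$ and $\lambda:=sb^{1/p}$. If $s=0$, the oracle is exact, so assume $s>0$. Consider one group of four evaluations. Subtract $\nabla V(x)$ from them and from their center, and call the results $Y_1,\dots,Y_4$ and $C$.

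For $\{i,j,l\}=\{1,2,3\}$, comparing the minimizer $C$ with the point $Y_i$ gives
$$\|C-Y_j\|+\|C-Y_i\|+\|C-Y_l\|\le\|Y_i-Y_j\|+\|Y_i-Y_l\| .$$
By the triangle inequality, $\|C-Y_j\|\le\|Y_i-Y_j\|$. Choose the labels so that $\|Y_j\|\le\|Y_i\|\le\|Y_l\|$. Then $\|C\|\le3\|Y_i\|$, and therefore
$$\mathbb E\|C\|^2\le9\,\mathbb E\big[\|Y_1\|\|Y_2\|+\|Y_1\|\|Y_3\|+\|Y_2\|\|Y_3\|\big]\le27s^2 .$$
By Minkowski's inequality, the residual $R:=Y_4-C$ satisfies $\mathbb E\|R\|^p\le(7s)^p$.

The error of this group is $\widehat Y:=C+\mathrm{clip}_\lambda R=Y_4-(R-\mathrm{clip}_\lambda R)$. We have $\mathbb EY_4=0$, $\|R-\mathrm{clip}_\lambda R\|\le\lambda^{1-p}\|R\|^p$, and $\|\mathrm{clip}_\lambda R\|^2\le\lambda^{2-p}\|R\|^p$. Hence
$$\|\mathbb E\widehat Y\|\le7^ps\,b^{-(p-1)/p},\qquad\mathbb E\|\widehat Y\|^2\le(54+2\cdot7^p)\,s^2b^{(2-p)/p}.$$
The average of $b$ independent groups has mean-squared error at most $\|\mathbb E\widehat Y\|^2+b^{-1}\mathbb E\|\widehat Y\|^2$. This is at most $\rho_bs^2$, because $54+2\cdot7^p\le2\cdot49^p$. ∎

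#### A.4.4 Drift error over one step

We linearize the curvature bound at the size of the applied force. The step-size rule then bounds the drift's contribution to the Grönwall exponent, for every $\gamma$.

**Lemma A.5.** *Assume (5) with $\varepsilon\le1$. For fixed $x,F\in\mathbb R^d$ and $0\le\ell\le H:=h/(1+\omega\|F\|^\gamma)$,*
$$\mathbb E\int_0^\ell\|F+\nabla V(x+tF+\sqrt2W_t)\|^2\,\mathrm dt\le\ell\Big[4\|F+\nabla V(x)\|^2+\frac\varepsilon5\,\beta(F)\Big].$$

*Proof.* Put
$$E:=\|F+\nabla V(x)\|,\qquad w:=\max\{\theta,\|F\|\},\qquad a:=L_0+L_1w^\gamma,\qquad\alpha:=L_1w^{\gamma-1}.$$
Along a unit-speed ray from $x$, the function $\phi:=\|F+\nabla V\|$ is locally Lipschitz. By (2) and concavity, $\phi'\le L_0+L_1(w+\phi)^\gamma\le a+\alpha\phi$ almost everywhere. Grönwall's inequality gives
$$\|F+\nabla V(x+u)\|\le e^{\alpha\|u\|}(E+a\|u\|)\qquad\text{for all }u\in\mathbb R^d.\tag{8}$$

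Take $u=tF+\sqrt{2t}\,Z$, with $t\le H$ and $Z\sim\mathcal N(0,I_d)$. We have $\alpha t\|F\|\le L\omega\|F\|^\gamma H\le Lh$. Condition (5) gives $L^2h^2\le1/32$ and $\alpha^2dh\le1/192$. Therefore
$$2\alpha\|u\|\le2Lh+16\alpha^2dh+\frac{\|Z\|^2}{8d}\le\frac12+\frac{\|Z\|^2}{8d}.$$
Multiplying the density of $Z$ by $e^{\|Z\|^2/(8d)}$ produces $c^{d/2}$ times the density of $\mathcal N(0,cI_d)$, where $c:=(1-\frac1{4d})^{-1}$. Bernoulli's inequality gives $c\le c^d\le4/3$. Since $e^{1/2}\sqrt{4/3}<2$, squaring (8) yields
$$\mathbb E\|F+\nabla V(x+u)\|^2\le4E^2+4a^2\big(t^2\|F\|^2+\tfrac83td\big).$$
The integral in the statement is thus at most
$$\ell\Big[4E^2+\tfrac43(aH\|F\|)^2+\tfrac{16}3a^2Hd\Big].\tag{9}$$

For both pairs $(\theta,\Gamma)$, we claim that
$$aH\|F\|\le Lh\max\{1,\|F\|\},\qquad a^2H\le\tfrac73\Gamma h\,\beta(F).$$

- For (a), $w=\max\{1,\|F\|\}$, and $a\|F\|\le(L_0+L_1\|F\|^\gamma)w\le Lhw/H$. By (3) and Cauchy–Schwarz, $a^2\le(L_0+2L_1\sqrt M)^2\beta(F)\le\frac73\Gamma\beta(F)$.
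- For (b), $L_0+L_1\theta^\gamma\le L$, so $a\le L(1+\omega\|F\|^\gamma)=Lh/H$. By (3), $a^2H\le L^2h(1+\omega\|F\|^\gamma)\le2\Gamma h\beta(F)$.

By this claim, (3), and (5), the last two terms in the bracket of (9) sum to at most
$$\Big(\tfrac{16}3L^2Mh^2+\tfrac{112}9\Gamma dh\Big)\beta(F)\le\frac{112}9\cdot\frac\varepsilon{64}\,\beta(F)\le\frac\varepsilon5\,\beta(F).\qquad∎$$

#### A.4.5 Closure and removal of the killing

Fix an integer $n\ge1$ and define
$$m:=\min\{k:k=n\text{ or }\|X_{\tau_k}\|>n\},\qquad\sigma:=\tau_m,\qquad N:=m\wedge N_T .$$
Then $\sigma$ is a stopping time, and $N$ is the number of steps that begin before $\sigma\wedge T$. Write $e_k:=F_k+\nabla V(X_{\tau_k})$ and $s_k:=s_p(X_{\tau_k})$. Let $F,e,s,X^{\rm fr}$ be the processes equal to $F_k,e_k,s_k,X_{\tau_k}$ on $[\tau_k,\tau_{k+1})$. Set
$$\langle Y\rangle:=\frac1T\,\mathbb E\int_0^{\sigma\wedge T}Y_t\,\mathrm dt,\qquad z:=\langle\|F\|^2\rangle/(4M)+1,\qquad A:=\langle\|F+\nabla V(X)\|^2\rangle .$$
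Note that $\langle1\rangle\le1$ and $\langle\beta(F)\rangle\le z$. At most $n$ steps contribute, and each starts in the ball of radius $n$. Hence $z<\infty$ by Lemma A.4. We bound each remaining quantity by a multiple of $z$.

**Noise scale.** For $t<\sigma\wedge T$, Cauchy–Schwarz gives
$$\|X_t^{\rm fr}-x_{\rm ref}\|^2\le3\|X_0-x_{\rm ref}\|^2+3T\int_0^{\sigma\wedge T}\|F\|^2\,\mathrm du+6\sup_{u\le t}\|W_u\|^2 .$$
By Doob's inequality, the supremum has mean at most $4td$. If $B>0$, it follows that
$$\langle\|X^{\rm fr}-x_{\rm ref}\|^2\rangle\le3M_{2,0}+12MT^2z+12dT\le\tfrac32Sz .$$
Minkowski's inequality in $L^{2/p}$ now gives
$$\langle s^2\rangle\le\big[B(\tfrac32Sz)^{p/2}+G\big]^{2/p}\le\tfrac32\bar s^2z .\tag{10}$$
If $B=0$, then $s=\bar s$ and (10) is immediate.

**Number of steps.** By (1), the integral of $1+\omega\|F\|^\gamma+\kappa s^2$ over a full step equals $h$. At most one of the $N$ steps is cut short by $T$. Using (3), (4), (10), and $h/T\le1/8$, we get
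$$\frac hT\,\mathbb EN\le\frac18+1+2\omega M^{\gamma/2}z+\frac32z\le3Jz .\tag{11}$$

**Estimation error.** The event $\{k<N\}$ and the state $X_{\tau_k}$ are determined before the $k$th batch is drawn. Since $H_k\le h/(1+\kappa s_k^2)$, Lemma A.4 gives
$$\mathbb E\big[H_k\|e_k\|^2;\,k<N\big]\le\mathbb E\Big[\frac{h\rho_bs_k^2}{1+\kappa s_k^2};\,k<N\Big]\le\frac{h\rho_b}\kappa\,\mathbb P(k<N).$$
Summing over $k$ and using (11) and (4), we obtain
$$\langle\|e\|^2\rangle\le\frac{\rho_b}\kappa\cdot3Jz\le\frac{\varepsilon z}{80}.\tag{12}$$

**Drift error.** On $\{k<N\}$, condition on $\mathcal F_{\tau_k}$. By the strong Markov property of $W$, Lemma A.5 applies with $\ell=H_k\wedge(T-\tau_k)$. Summing over $k$ gives
$$A\le4\langle\|e\|^2\rangle+\frac{\varepsilon z}5\le\frac{\varepsilon z}4 .\tag{13}$$

**Closure.** Apply Lemma A.3 to $\nu_t+\pi$, which has mass at most $2$. Then apply Lemma A.2 with $D=F$ and $\eta=1$. Since $T\ge8(K_0+1)$,
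$$\langle\|\nabla V(X)\|^2\rangle\le2\Big(A+\frac{2K_0+2\log2}T\Big)+2C_\gamma\le2A+\frac12+2C_\gamma .$$
Together with (13), this gives
$$4M(z-1)=\langle\|F\|^2\rangle\le2A+2\langle\|\nabla V(X)\|^2\rangle\le6A+4M-3\le\tfrac32z+4M-3 .$$
Since $z$ is finite, this rearranges to $(4M-\frac32)(z-2)\le0$. Hence $z\le2$, and (11) and (13) become
$$\mathbb EN\le6JT/h,\qquad A\le\varepsilon/2 .\tag{14}$$

**Removing the killing.** Every iterate is finite, so $m\uparrow\infty$ and $N\uparrow N_T$ as $n\to\infty$. Monotone convergence in (14) gives $\mathbb EN_T\le6JT/h$. Thus $N_T<\infty$ almost surely and $\sigma\wedge T\uparrow T$. Monotone convergence then also gives
$$\mathbb E\int_0^T\|F+\nabla V(X)\|^2\,\mathrm dt\le\varepsilon T/2 .$$
Apply Lemma A.2 with $\sigma=\infty$, so that its last term vanishes. Letting $\eta\downarrow0$, lower semicontinuity and Fatou's lemma give
$$\int_0^T\mathrm{FI}(\mu_t\|\pi)\,\mathrm dt\le2K_0+\varepsilon T/2 .$$
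Convexity of FI and $2K_0/T\le\varepsilon/4$ complete the proof of Theorem A.1. ∎

### A.5 Proof of Theorem 3.1

Choose
$$T=\frac{8(K_0+1)}\varepsilon,\qquad h=\frac\varepsilon{128L^2Jd},\qquad\kappa=\frac1{1+\bar s^2},\qquad b=\bigg\lceil\Big(\frac{720\cdot49^pJ}{\kappa\varepsilon}\Big)^r\bigg\rceil .$$
Then (4) holds. For sufficiently small $\varepsilon$, we also have $h\le1$, and (5) holds for pair (b). Theorem A.1 gives the FI bound and
$$\mathbb EN_T\le6144\,(K_0+1)\,d\,(LJ)^2/\varepsilon^2 .$$
The definitions give, with numerical constants,
$$M=\mathcal O\big((\Lambda d)^{2/(2-\gamma)}\big),\qquad\max\{J,LJ\}\le3\Lambda M^{\gamma/2}=\mathcal O\big((\Lambda^2d^\gamma)^{1/(2-\gamma)}\big).$$
When $L_1=0$, we have $LJ=L_0$. This proves both iteration bounds.

If $B>0$, then $1+\bar s^2=\mathcal O(B^{2/p}MT^2)$ for sufficiently small $\varepsilon$, so
$$b=\mathcal O\big(B^{1/(p-1)}(\Lambda^4d^{6-\gamma})^{r/(2-\gamma)}\varepsilon^{-3r}\big).$$
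If $B=0$, then $1+\bar s^2\le(1+G)^{2/p}$, so
$$b=\mathcal O\big((1+G)^{1/(p-1)}(\Lambda^2d^\gamma)^{r/(2-\gamma)}\varepsilon^{-r}\big).$$
The oracle bounds follow from $\mathbb EQ_T=4b\,\mathbb EN_T$. ∎

### A.6 Verification of the original schedule and the reductions

**The original schedule.** Theorem A.6 of Sahin et al. (2026) takes $T=8(K_0+1)/\varepsilon$ and $M_T=M+K_0/T$. Its parameters $\kappa$ and $b$ satisfy
$$\kappa^{-1}=1+\big[B(6M_{2,0}+8dT+80T^2M_T)^{p/2}+G\big]^{2/p},\qquad C_pb^{-2(p-1)/p}\le\frac{\kappa\varepsilon}{260(1+\omega M_T^{\gamma/2})}.$$
The first summand in their constant $C_p$ is at least $2^{2p-2}(2\sqrt3\,4^p)^2=3\cdot64^p$. Hence (4) holds.

Their step size $h\le1$ satisfies
$$\mathcal D_\gamma(h):=\widetilde A_\gamma(h)+\{\widetilde U_\gamma(h)+2\widetilde V_\gamma(h)\}M\le\varepsilon/64,$$
with coefficients listed in their Appendix A.2. In each regime, those formulas give $\widetilde A_\gamma(h)\ge L_0^2dh$ and the following lower bounds.

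| Regime | $\widetilde U_\gamma(h)\ge$ | $\widetilde V_\gamma(h)\ge$ |
|---|---|---|
| $L_1=0$ | $0$ | $L^2h^2/3$ |
| $L_1>0,\ \gamma<1$ | $\gamma L^2h^2+3L_1^2dh$ | $(1-\gamma)L^2h^2$ |
| $L_1>0,\ \gamma=1$ | $L^2h^2+3L_1^2dh$ | $0$ |

Therefore $(L_0^2+3L_1^2M)dh+\frac12L^2Mh^2\le\mathcal D_\gamma(h)\le\varepsilon/64$, which implies both parts of (5) for pair (a). Their conclusions are
$$\frac1T\int_0^T\mathrm{FI}(\mu_t\|\pi)\,\mathrm dt\le\frac{2K_0}T+9\mathcal D_\gamma(h)+\frac\varepsilon2,\qquad\mathbb EN_T\le2+\frac{24T}h\big(1+\omega M_T^{\gamma/2}\big).$$
Both follow from Theorem A.1.

**Exact gradients.** If $B=G=0$, then $F_k=-\nabla V(X_{\tau_k})$ and $s_p=0$. The process does not depend on $b$ or $\kappa$, and one gradient per step suffices. The iteration bounds in Theorem 3.1 are then the complexity bounds for adaptive LMC in their Theorem 3.3.

**Fixed steps.** If $L_1=\kappa=0$, the step lengths are deterministic. Lemma A.4 and (10) then give $\langle\|e\|^2\rangle\le\frac32\rho_b\bar s^2z$ directly. Thus (12), and with it Theorem A.1, holds under the batch condition $\rho_b\bar s^2\le\varepsilon/120$.

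## B Related Work

### B.1 Entropy Inequalities for Approximate Drifts

Differentiating KL divergence along the LMC interpolation is the method of Vempala and Wibisono (2019). Balasubramanian et al. (2022) used it to bound time-averaged FI. For probability solutions of Fokker–Planck equations, related inequalities appear in Bogachev et al. (2016) and Lacker and Le Flem (2023, Lemma 3.1), and Hilder et al. (2018) discuss their history.

Mollification and shifted logarithms are standard tools in this area (Bogachev et al., 2015), and applying an increasing convex function to a subsolution is a classical parabolic technique. Lemma A.2 combines these tools and records the cost of the lost mass. That explicit cost lets us use the inequality before the sampler is known to reach time $T$.

The corresponding step in Sahin et al. (2026) requires a process that is defined up to time $T$. They construct one using Röckner et al. (2016) and pass to a Markov law with the same marginals using Baradat and Léonard (2020). They then identify its forward and backward drifts using Léonard (2012) and Cattiaux et al. (2023).

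### B.2 Generalized Smoothness, Robust Estimation, and Adaptive Steps

The algorithm, the oracle model, and the constant $C_\gamma$ are due to Sahin et al. (2026). We also keep three ideas from their proof: absorbing gradient moments through FI, bounding the noise scale through the integrated force, and charging the estimation error to the number of steps. The step count in (11) goes back to Fang and Giles (2020). The integration by parts in Lemma A.3 appears for smooth potentials in Chewi et al. (2022).

Chen et al. (2023) derive gradient-variation bounds from a differential inequality along a segment. They obtain a polynomial bound for $\gamma<1$, whose constants diverge as $\gamma\uparrow1$, and an exponential bound for $\gamma=1$. Estimate (8) uses the same approach but linearizes at the applied force. The fact that a geometric median is controlled by a majority of its inputs is in Minsker (2015). Lemma A.4 uses a three-point form of this fact that avoids integrating tail probabilities.
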